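\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vlambda}{\bm{\lambda}}
\newcommand{\Cout}{\mathcal{C}^{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Newest First: Greedy Allocation Approaches Capacity in Thin Freelance Markets with Diverse Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing near-capacity guarantees for greedy allocation in freelance markets need every skill to be plentiful. Rare skills, and customers who ask for particular freelancers, make a market thin: a job may need several people, none of whom can be replaced. We show that greedy allocation can still approach capacity if the newest job chooses first. We consider single-category markets with Poisson arrivals and a bounded number of skills per job. Each skill is either abundant or scarce. Scarce skills are hired one unit at a time and have independent, bounded supplies with means bounded below. For any $\alpha>0$, if each pair of scarce skills is requested together at a small enough rate and the other skills are abundant enough, newest-first allocation stabilizes a $1-\alpha$ fraction of the first-order outer region. Every job's waiting time has an exponential tail bound that is independent of the market size. The scheme has no parameters and uses no statistics or queue lengths. As a special case, it is a maximal matching rule that approaches full throughput, without speedup, in an input-queued switch with small Poisson flows. The order matters: for any load above one half, we construct markets in the same class on which greedy allocation in random order is unstable.
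\end{abstract}

\section{Introduction}
\label{sec:intro}

Online freelance platforms assemble workers for jobs that call for several skills at once. Few of them compute an assignment. Customers look at who is available and hire, and the platform only prevents double booking. A basic question is how much work such a market loses in comparison with a central planner.

Chatterjee, Varshney, and Vishwanath \cite{CVV} posed this question in a queueing model. They characterized the \emph{work capacity} of a market and bounded it by an \emph{outer region}, which asks only that mean demand for each skill not exceed mean supply. They also proposed GreedyJob, in which waiting jobs take turns in random order and each hires a complete team if it can. Their analysis of it, like the later one for jobs with precedence constraints \cite{CBVV}, concerns \emph{thick} markets, where the supply of every skill grows with the system.

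Thickness is at odds with the freedom of choice that motivates greedy schemes. If a customer asks for a particular designer, that designer becomes a skill with supply one, however large the platform is. The same is true of a rare specialty. A job that names $d$ people must wait for an epoch in which all of them are free, and allocation becomes a hypergraph matching problem. It is then no longer enough that each person has spare time. Two people who are each idle half the time may never be idle together.

The scheduling literature reflects this difficulty. MaxWeight achieves capacity \cite{TE}, but here it solves an NP-hard problem at each epoch. For unit supplies, the general guarantee for greedy (maximal) schedules is a $1/d$ fraction of capacity, which is one half in an input-queued switch \cite{DP,CKLS}. Delay bounds independent of network size are known in such reduced regions \cite{Neely}. Longest-queue-first achieves capacity under structural conditions on the conflict graph \cite{DW}. Batching gives logarithmic delay in a switch at any load below one, using centrally computed matchings \cite{NMC}. In a different model, where the items to be matched themselves queue, no greedy policy is maximally stable on some hypergraphs \cite{Mathieu}.

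There is reason to expect more when jobs are \emph{diverse}, in the sense that no two scarce skills are often needed together. For always-available freelancers, the colouring theorems of Pippenger and Spencer \cite{PS} and Kahn \cite{Kahn} imply that a planner can then nearly attain the outer region. A single round of random greedy matching is nearly perfect in regular hypergraphs of this kind \cite{Spencer}; see \cite{Keevash} for recent work. Randomized edge colouring gives simple schedules for frames whose length grows with the network \cite{AMSZ,DGS}. In loss networks with diverse routing, different links become independent \cite{Whitt,ZK,GM}. These results do not say what an untuned greedy rule does when loads are uneven and rejected jobs return indefinitely.

In this paper we show that the answer depends on the order in which jobs choose. Under the assumptions of Def.~\ref{def:diverse}, letting the most recently posted job choose first stabilizes any prescribed fraction, below one, of the outer region (Thm.~\ref{thm:main}). No symmetry or balance of loads is needed, and the waiting-time bound holds for every job type, however rare. In contrast, the random order of GreedyJob can fail at any load above one half under the same assumptions (Thm.~\ref{thm:random}). For markets with only scarce skills and bounded loads, we also show that overload at some skills does little harm to jobs that do not need them (Prop.~\ref{prop:overload}).

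Priority to the newest arrival is known in packet routing as shortest-in-system, and is universally stable there \cite{AAFLLK}. A packet, however, needs its links one after another, whereas a job needs its freelancers simultaneously. Our comparison with a branching process follows the method of \cite{GM,Spencer}. Our unstable example has growing oscillations of the kind found in multiclass networks \cite{KS,RS}, although each job is served only once.

\section{System Model}
\label{sec:model}

We use the single-category, non-decomposable model of \cite{CVV} with Poisson arrivals. There are $S$ skills and $N$ job types. A job of type $j$ needs $r_{j,s}\ge 0$ units of skill $s$, and its \emph{skills} are those with $r_{j,s}>0$.

Jobs of type $j$ are posted according to a Poisson process of rate $\lambda_j$, independently across types. \emph{Period} $t$ is the interval $(t-1,t]$, and allocation \emph{epoch} $t$ takes place at its end. At that epoch the available freelancers offer $H_s(t)\ge0$ units of skill $s$ in total. The vectors $\mathbf H(t)$ are i.i.d.\ over time and independent of the arrivals. A set of waiting jobs can be allocated if its total requirement of each skill $s$ is at most $H_s(t)$. Jobs are allocated whole, and unused supply is lost. We write
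\[
\mu_s=\EX[H_s(t)]>0,\qquad \rho_s=\sum_j\lambda_jr_{j,s},\qquad
\lambda_{ss'}=\sum_{j:\ r_{j,s}>0,\ r_{j,s'}>0}\lambda_j
\]
for the mean supply of $s$, its load, and the rate at which $s$ and $s'$ are requested together.

The market starts empty at time $0$. Let $Q_j(t)$ be the number of type $j$ jobs waiting after epoch $t$. The \emph{waiting time} $W$ of a job exceeds $T$ if the job is not allocated at any of its first $T$ epochs.

\begin{definition}
A scheme is \emph{stable} if $\limsup_{t\to\infty}\EX[Q_j(t)]<\infty$ for every $j$.
\end{definition}

\section{Outer Region and Diverse Markets}
\label{sec:outer}

No scheme is stable outside the outer region \cite{CVV}
\[
\Cout=\{\vlambda\ge0:\ \rho_s\le\mu_s\text{ for all }s\}.
\]
In thin markets this bound can be loose. Take three skills with supply one, and a job type for each pair of them. At most one job is allocated per epoch, while $\Cout$ allows a total rate of $3/2$. Dependent supplies are a second obstruction: as noted in \cite{CVV}, two skills may never be on offer together. The following definition excludes both.

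\begin{definition}
\label{def:diverse}
Let $d,m\ge1$ be integers and $\delta>0$. A market, with its arrival rates, is \emph{$(d,m,\delta)$-diverse} if each job type has at most $d$ skills and the skills can be divided into two classes as follows.
\begin{enumerate}
\item Each \emph{abundant} skill has $r_{j,s}\le\delta\mu_s$ for all $j$, and $\Var H_s(t)\le\delta\mu_s^2$.
\item Each \emph{scarce} skill has $r_{j,s}\in\{0,1\}$ for all $j$, $H_s(t)\in\{0,\dots,m\}$, and $\mu_s\ge1/m$. The supplies of scarce skills are mutually independent, and $\lambda_{ss'}\le\delta$ for distinct scarce skills $s,s'$.
\end{enumerate}
\end{definition}

Either class may be empty. Pairs involving an abundant skill are unrestricted, both in how often they are requested and in how their supplies are correlated. In the thick regime of \cite{CVV}, all skills are abundant once the market is large.

\section{Decentralized Allocation}
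\label{sec:dec}

\subsection{Newest-First Allocation}

Alg.~\ref{alg:nf} differs from GreedyJob only in how contention is resolved.

\begin{algorithm}[h]
\caption{NewestFirst Allocation at epoch $t$}
\label{alg:nf}
\begin{algorithmic}
\FOR{each waiting job, from the most recently posted to the oldest}
\IF{the remaining supply covers all of its requirements}
\STATE The job takes those units from freelancers of its choice
\ELSE
\STATE The job takes nothing and waits
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For all $d,m\ge1$ and $\alpha\in(0,1)$ there is a $\delta>0$ with the following property. In every $(d,m,\delta)$-diverse market with $\vlambda\in(1-\alpha)\Cout$, the waiting time under NewestFirst of a job of any type, posted at any time, satisfies
\begin{equation}
\label{eq:tail}
\Pr(W>T)\le2e^{-T/\tau}\quad\text{for all integers }T\ge0,\qquad
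\tau=C_0\,d^4m^{10d+5}\alpha^{-5d-3},
\end{equation}
where $C_0$ is an absolute constant. In particular the scheme is stable, and $\EX[Q_j(t)]\le2\tau\lambda_j$ for all $j$ and $t$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:prelim}--\ref{app:main}.
\end{IEEEproof}

Neither $\delta$ nor $\tau$ depends on the number of skills or job types. Since $\Cout$ contains the capacity region, NewestFirst gives up at most a fraction $\alpha$ against any central planner in these markets. The tail bound also shows that favouring new jobs does not starve old ones.

The reason is that a job is never affected by older jobs. Hence the jobs of age at most $L$ form a system of their own, with a memory of $L$ epochs, which no backlog can disturb. In that system each skill is left free with probability bounded away from zero, because its mean use cannot exceed its load. Diversity makes these events nearly independent across a team, so the whole team is free at a positive fraction of epochs. A variance bound then shows that few jobs reach age $L$, too few to use up those epochs.

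The theorem applies directly when customers choose individuals.

\begin{corollary}
\label{cor:named}
Let $\delta$ and $\tau$ be as in Thm.~\ref{thm:main}. Suppose that each freelancer can take one task per epoch and is available independently with probability at least $1/m$, and that each job has at most $d$ tasks. Then \eqref{eq:tail} holds in each of the following cases.
\begin{enumerate}
\item Each job names its own team. Each freelancer is named at a rate of at most $1-\alpha$ times her availability, and each pair at a rate of at most $\delta$.
\item Each freelancer has one skill, skill $s$ is held by $n_s$ freelancers of equal availability, and $r_{j,s}\in\{0,1\}$. Also $\vlambda\in(1-\alpha)\Cout$ and $\lambda_{ss'}\le\delta n_sn_{s'}$ for $s\ne s'$. On arrival, each job independently names a uniformly random holder of each of its skills.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
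Treat each freelancer as a scarce skill and each team as a job type. In the second case the teams have independent Poisson arrivals, and a given holder of $s$ is named with a given holder of $s'$ at rate $\lambda_{ss'}/(n_sn_{s'})$.
\end{IEEEproof}

The first case allows a freelancer to be hired for any of several skills. The second allows pools of all sizes, including those between scarce and abundant. Since $\lambda_{ss'}\le\min(n_s,n_{s'})$, its pair condition is automatic whenever one of the two pools has at least $1/\delta$ members.

An input-queued switch is the first case with $d=2$ and $m=1$, the ports playing the role of freelancers. Suppose its flows are Poisson, each port has load at most $1-\alpha$, and each input--output pair has rate at most $\delta$. Then the newest-first maximal matching is stable without speedup, and its mean delay is bounded independently of the number of ports. The traffic matrix is otherwise arbitrary.

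\subsection{Random Contention}

GreedyJob \cite{CVV} runs the loop of Alg.~\ref{alg:nf} in a fresh, uniformly random order at each epoch. This gives more turns to types with longer queues, so it might seem the safer choice. It does not have the same guarantee.

\begin{theorem}
\label{thm:random}
For every $\rho\in(1/2,1)$ there is a $d$ such that, for every $\delta>0$, some $(d,1,\delta)$-diverse market with constant supplies and $\vlambda\in\rho\,\Cout$ has $\EX[\sum_jQ_j(t)]\to\infty$ under GreedyJob.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

Since $d$ is fixed before $\delta$, the market can be chosen so that NewestFirst is stable on it. The example has two sides, each with one abundant skill. A backlog of large jobs on one side exhausts its abundant skill, which causes small jobs on that side to queue. These small jobs then tend to come early in the order and take the scarce skills that the other side needs. The two sides therefore work in turn, although there is supply for both to work at once.

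\subsection{Implementation on Crowd Platforms}

The platform only has to time-stamp each job and settle conflicts in favour of the later stamp. A job can be decided as soon as the newer jobs sharing a skill with it have been decided, so unrelated jobs proceed in parallel. Nobody needs to know $\alpha$, the rates, or the backlogs.

With several categories of freelancers, the platform can send each arriving job to a random category, using fixed probabilities for each type. Thm.~\ref{thm:main} then applies to each category that meets its hypotheses. Choosing those probabilities does require knowledge of the rates.

\section{Beyond the Capacity Region}
\label{sec:beyond}

A popular freelancer may be asked for more work than she can do. Under NewestFirst, a job type can then be served poorly only if one of its own skills is almost fully used. Let $u_s\le\rho_s$ be the long-run mean amount of skill $s$ used per epoch; it exists by Lemma~\ref{lem:cons}.

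\begin{proposition}
\label{prop:overload}
For all $d,m\ge1$ and $\alpha,\epsilon\in(0,1)$ there are $L$ and $\delta>0$ with the following property. Consider NewestFirst in a $(d,m,\delta)$-diverse market with only scarce skills and with loads $\rho_s\le m$, which may exceed $\mu_s$. If every skill of type $j$ has $u_s\le(1-\alpha)\mu_s$, then a job of type $j$ has $\Pr(W>L)\le\epsilon$.
\end{proposition}
\begin{IEEEproof}
This is Lemma~\ref{lem:relaxed}(ii) with $L=\lceil4dm^2/(c^2\epsilon)\rceil$, where $c=(\alpha/m^2)^d$.
\end{IEEEproof}

In particular, the conclusion holds if the job's own skills have load at most $(1-\alpha)\mu_s$. The platform may also discard jobs that have waited $L$ epochs, since doing so changes nothing for younger jobs.

\section{Conclusion}

In diverse markets, greedy allocation needs neither plentiful supply nor queue-length information to approach capacity, provided that the newest job chooses first. Random contention does not have this property.

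The result is asymptotic in $\delta$. For fixed $d$ and $m$, our proof takes $\delta$ exponentially small in a polynomial of $1/\alpha$, and we do not know whether a polynomial value suffices. Pools of intermediate size are covered only through the random naming of Cor.~\ref{cor:named}. We also leave open the behaviour of oldest-first allocation, and of random contention when all skills are scarce.

\appendices

\section{Preliminaries}
\label{app:prelim}

In Appendices~\ref{app:prelim}--\ref{app:main} we fix $d,m,\alpha$ and an integer $L\ge1$, and put $c=(\alpha/m^2)^d$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over markets, types, and times. We rescale each abundant skill so that $\mu_s=1$, and assume $\delta\le\alpha/4$. Every scarce skill has $\rho_s\le m$.

We use three standard facts.
\begin{itemize}
\item \emph{Mecke formula} \cite[Ch.~4]{LP}. The expectation of a sum over $k$-tuples of distinct points of a Poisson process is the integral, against the $k$-fold intensity, of the expected summand with those $k$ points inserted. Probabilities for a specified job always refer to an inserted job.
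\item \emph{Poincar\'e inequality} \cite[Ch.~18]{LP}. If adding one point changes a function of a Poisson process by at most one, then its variance is at most the total intensity.
\item \emph{Efron--Stein inequality} \cite[Ch.~3]{BLM}. The variance of a function of independent inputs is at most the sum, over inputs, of its expected variance when only that input varies.
\end{itemize}

For $\sigma\le t$, let $R_s(\sigma,t)$ be the supply of $s$ that remains at epoch $t$ after the jobs posted later than $\sigma$ have had their turn. It is nondecreasing in $\sigma$. A job of type $j$ posted at $\sigma$ is allocated at the first epoch $t\ge\sigma$ such that
\begin{equation}
\label{eq:rule}
R_s(\sigma,t)\ge r_{j,s}\quad\text{for all skills $s$ of $j$}.
\end{equation}
By induction from newer to older jobs, for $\sigma<t$ the variable $R_s(\sigma,t)$ depends only on the arrivals and supplies in $(\sigma,t]$. We may therefore extend arrivals and supplies to negative times without affecting jobs posted after time $0$. All laws are then invariant under integer time shifts.

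The \emph{relaxed system} runs NewestFirst on the same inputs but checks \eqref{eq:rule} only for scarce skills. Its quantities carry hats.

\begin{lemma}
\label{lem:cons}
As $\sigma$ decreases to $-\infty$, $\EX[H_s(t)-R_s(\sigma,t)]$ increases to a limit $u_s\le\rho_s$. The same holds in the relaxed system, with a limit $\hat u_s\le\rho_s$.
\end{lemma}
\begin{IEEEproof}
Let $p_j(x)$ be the probability that a type $j$ job posted $x$ time units before an epoch is allocated at that epoch. A job is allocated at most once, so shift invariance gives $\sum_{k\ge0}p_j(x+k)\le1$ for $x\in[0,1)$. Hence $\int_0^\infty p_j\le1$. By the Mecke formula, the expectation in the statement equals $\sum_j\lambda_jr_{j,s}\int_0^{t-\sigma}p_j$. The same argument applies to the relaxed system.
\end{IEEEproof}

\section{Scarce Skills}
\label{app:scarce}

We work in the relaxed system over the epochs $1,\dots,L$. For a scarce skill $s$ and $\sigma\in[0,L]$, define the \emph{cone} of $(s,\sigma)$ recursively. Its root node records the supplies of $s$ and the jobs posted in $(\sigma,L]$ that need $s$. For each such job, posted at $\sigma'$, and each of its other scarce skills $s'$, attach the cone of $(s',\sigma')$.

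By \eqref{eq:rule}, the cone determines $\hat R_s(\sigma,\cdot)$ through the following procedure. The \emph{mark} of a root job is the set of epochs, from its posting time to $L$, at which all its attached cones have positive residual supply. Start from the supplies of $s$ and take the root jobs newest first. Each removes one unit at the first epoch in its mark where a unit remains, if there is such an epoch.

An \emph{ideal cone} is built by the same recursion, except that every node draws its own independent supplies and Poisson arrivals. Its residual supplies are defined by the same procedure. Posting times increase along each branch, so its expected number of nodes is at most $\sum_k(dmL)^k/k!=e^{dmL}$.

\begin{lemma}
\label{lem:cone}
The cones of at most $2d$ pairs $(s_i,\sigma_i)$ with distinct skills can be coupled with independent ideal cones so that, with probability $1-o(1)$, the two families coincide and no skill occurs at two nodes.
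\end{lemma}
\begin{IEEEproof}
Explore the nodes one at a time, stopping when a skill is repeated in the ideal family. Suppose the next node is $(s,\sigma)$. The supplies of $s$ have not been inspected, so we use them in both families.

Consider the region of types needing $s$ and times in $(\sigma,L]$. On its uninspected part the real arrivals form a fresh Poisson process, which we also use in both families. Its inspected part consists of types that need a previously explored skill. That part contains no real job, since such a job would already have produced a second occurrence of $s$. We give the ideal node independent Poisson arrivals there; any such arrival causes a repetition. Thus the ideal family has the right law, and the families coincide unless it has a repetition.

Suppose at most $K$ nodes have been found. The next step causes a repetition only if a new job needs both $s$ and another skill already found, or two new jobs share a scarce skill other than $s$. These events have probabilities at most $K\delta L$ and $(mL)(d\delta L)$. By Markov's inequality for the number of nodes, the total probability of a repetition is at most
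\[
2de^{dmL}/K+K(K+dmL)\delta L .
\]
Take $K=\lceil\delta^{-1/3}\rceil$.
\end{IEEEproof}

\begin{lemma}
\label{lem:relaxed}
Suppose $\hat u_s\le(1-\alpha)\mu_s$ for every scarce skill of type $j$. Then:
\begin{enumerate}
\item[(i)] with probability at least $c-o(1)$, all these skills have $\hat R_s(0,L)\ge1$;
\item[(ii)] a job of type $j$ has $\Pr(\hat W>L)\le 2dm^2/(c^2L)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For each such skill, $\hat R_s(\sigma,t)$ is an integer in $[0,m]$ with mean at least $\alpha\mu_s\ge\alpha/m$. So it is positive with probability at least $\alpha/m^2$. Lemma~\ref{lem:cone} now gives (i).

For (ii), we may assume that the job is posted at $\sigma\in(0,1]$. Replace the cones of the pairs $(s,\sigma)$, for its scarce skills $s$, by independent ideal cones. Let $F$ be the number of epochs in $\{1,\dots,L\}$ at which all of them have positive residual. Then
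\[
\Pr(\hat W>L)\le\Pr(F=0)+o(1),\qquad \EX F\ge cL-o(1).
\]

In an ideal cone, the root jobs with their marks form a Poisson process of total intensity at most $mL$, independent of the root supplies. We claim that adding one marked job, or changing one root supply by one unit, changes the final residual vector in at most one coordinate.

To see this, run the procedure on two residual vectors, the second having one unit fewer at epoch $t$. The next job acts identically on both, unless it takes the last unit at $t$ from the first vector. In that case it takes a unit at a later epoch from the second vector, or takes nothing. The vectors then differ by one unit at that later epoch, or are equal. The claim follows by induction.

Hence $F$ changes by at most one under either operation. There are at most $d$ root processes and $dL$ root supplies, and each supply has variance at most $m^2$. The Efron--Stein and Poincar\'e inequalities give $\Var F\le dmL+dLm^2\le2dm^2L$. Chebyshev's inequality proves (ii).
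\end{IEEEproof}

\section{Abundant Skills}
\label{app:abundant}

Jobs delayed by scarce skills could, in principle, be released together and exhaust an abundant skill. The next lemma rules this out for jobs of bounded age. The \emph{fate} of a job through epoch $t$ records whether it is allocated by then and, if so, when.

\begin{lemma}
\label{lem:abundant}
Suppose $\vlambda\in(1-\alpha)\Cout$. Every abundant skill has $\Pr(R_s(t-L,t)<\alpha/2)=o(1)$. With probability $1-o(1)$, a job posted in $[t-L,t]$ has the same fate through epoch $t$ in the real and relaxed systems.
\end{lemma}
\begin{IEEEproof}
Let $\varepsilon(a)$ be the maximum of $\Pr(R_s(t-a,t)<\alpha/2)$ over abundant skills, or zero if there are none. It is nondecreasing in $a$, and $\varepsilon(0)=o(1)$ by Chebyshev's inequality. Fix $a\in[0,L]$.

\emph{Step 1: comparing the systems.} Let $J_0$ be posted in $[t-a,t]$. A \emph{chain} is a sequence $J_0,\dots,J_k$, $k\ge0$, with increasing posting times at most $t$, in which consecutive jobs share a scarce skill. Call it \emph{bad} if $J_k$, posted at $\sigma$, has an abundant skill with $R_s(\sigma,t')<\alpha/2$ at some epoch $t'\in[\sigma,t]$.

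If no chain is bad, abundant skills block no job on any chain. Induction from newer to older jobs then shows that all these jobs have the same fate in both systems. The event defining a bad chain depends only on jobs newer than $J_k$ and on the supplies, so inserting $J_0,\dots,J_k$ does not change its probability. By the Mecke formula,
\begin{equation}
\label{eq:differ}
\Pr(\text{the fates of $J_0$ differ})\le K_1\varepsilon(a),\qquad K_1=d(L+1)e^{dmL}.
\end{equation}

\emph{Step 2: concentration in the relaxed system.} Fix an abundant skill $s$. Let $U$ be the amount of $s$ used at epoch $t$, in the relaxed system, by jobs posted in $(t-a,t]$. Lemma~\ref{lem:cons} gives $\EX U\le1-\alpha$. Expand $\EX U^2$ over pairs of jobs by the Mecke formula. Each requirement of $s$ is at most $\delta$. So the diagonal contributes at most $\delta$, and pairs sharing a scarce skill contribute at most $L\cdot\delta dmL$.

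For any other pair, apply Lemma~\ref{lem:cone}, shifted in time, to all scarce skills of both jobs. When no skill is repeated, neither inserted job enters a cone of the other. The probability that both are allocated at $t$ is therefore within $o(1)$ of the product of their separate probabilities. These pairs have total weight at most $L^2$. Hence $\Var U=o(1)$.

\emph{Step 3: increasing the age.} Let $D$ be the total requirement of $s$ among jobs posted in $(t-a,t]$ whose fates differ. Let $A$ be the total requirement of $s$ among all jobs posted in $(t-a-\alpha/8,\,t-a]$. Then
\[
R_s(t-a-\alpha/8,\,t)\ge H_s(t)-U-D-A .
\]
The variable $A$ has mean at most $(1-\alpha)\alpha/8$ and variance at most $\delta$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
H_s(t)\ge1-\alpha/8,\qquad U\le1-\alpha+\alpha/8,\qquad A\le\alpha/8 .
\]
If also $D\le\alpha/8$, the residual is at least $\alpha/2$. By \eqref{eq:differ}, $\EX D\le LK_1\varepsilon(a)$. Thus
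\[
\varepsilon(a+\alpha/8)\le(8LK_1/\alpha)\,\varepsilon(a)+o(1).
\]
After $\lceil8L/\alpha\rceil$ iterations we obtain $\varepsilon(L)=o(1)$. The second assertion follows from \eqref{eq:differ}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $\Lambda=4dm/\alpha$ and $L=\lceil8dm^2\Lambda/c^3\rceil$. By Lemmas~\ref{lem:cons}, \ref{lem:relaxed}, and \ref{lem:abundant}, every job in the real system satisfies
\begin{equation}
\label{eq:young}
\Pr(W>L)\le\frac{c}{4\Lambda}+o(1).
\end{equation}
We now extend this bound to all waiting times with one fixed value of $\delta$.

Fix a type $j$. Let $X_t$ indicate that $R_s(t-L,t)\ge1$ for its scarce skills and $R_s(t-L,t)\ge\alpha/2$ for its abundant skills. By Lemma~\ref{lem:abundant}, the expected number of jobs posted in $(t-L,t]$ that need a given scarce skill and have different fates in the two systems is $o(1)$. Lemmas~\ref{lem:relaxed}(i) and \ref{lem:abundant} therefore give $\EX X_t\ge c-o(1)$.

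Set $\theta_s=1$ for scarce skills and $\theta_s=\alpha/4$ for abundant ones. Give each job of type $j'$ the weight $\sum_s r_{j',s}/\theta_s$, where the sum is over the skills of $j$. Each weight is at most $d\le\Lambda$. The total weight $\bar Y_i$ posted in period $i$ is compound Poisson, with mean at most $\Lambda$. Let $Y_i\le\bar Y_i$ be the weight of those jobs that have $W>L$. By \eqref{eq:young}, $\EX Y_i\le c/4+o(1)$. Fix $\delta$ so small that
\[
Z_i=Y_i-X_{i+L}\quad\text{satisfies}\quad \EX Z_i\le-c/2 .
\]
The variable $Z_i$ depends only on periods $i,\dots,i+L$.

Insert a type $j$ job at $\sigma\in(0,1]$; this does not affect newer jobs. Suppose it has $W>T$, where $T>L$. Consider an epoch $t\in\{L+1,\dots,T\}$ with $X_t=1$. Since \eqref{eq:rule} fails, jobs posted in $(\sigma,t-L]$ use at least $\theta_s$ units of some skill $s$ of $j$ at that epoch. For abundant skills this uses $\alpha/2-\delta\ge\alpha/4$. These jobs have $W>L$ and total weight at least one. Each job is allocated only once, so
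\begin{equation}
\label{eq:charge}
W>T\quad\Longrightarrow\quad\sum_{i=1}^{T-L}Z_i\ge0 .
\end{equation}

We have $\EX e^{\bar Y_i/\Lambda}\le e^{e-1}$, $|Z_i|\le1+\bar Y_i$, and $\Lambda\ge4$. Hence $\EX e^{|Z_i|/\Lambda}\le e^2$. For $0<\eta\le1/(2\Lambda)$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
\[
\EX e^{\eta Z_i}\le1-\eta c/2+4\eta^2\Lambda^2\,\EX e^{|Z_i|/\Lambda}\le1-\eta c/2+30\eta^2\Lambda^2 .
\]
With $\eta=c/(120\Lambda^2)$ this is at most $e^{-\kappa}$, where $\kappa=c^2/(480\Lambda^2)$.

Divide the sum in \eqref{eq:charge} into residue classes modulo $L+1$. Each class consists of at least $T/(L+1)-2$ independent terms. By convexity of the exponential,
\[
\Pr(W>T)\le\EX\exp\Big(\frac{\eta}{L+1}\sum_{i=1}^{T-L}Z_i\Big)\le e^{2\kappa-\kappa T/(L+1)}\le2e^{-\kappa T/(L+1)} .
\]
For $T\le L$ the last expression exceeds one. Finally,
\[
(L+1)/\kappa\le4800\,dm^2\Lambda^3/c^5=307200\,d^4m^{10d+5}\alpha^{-5d-3},
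\]
which proves \eqref{eq:tail}. The Mecke formula gives $\EX Q_j(t)\le\lambda_j\sum_{T\ge1}2e^{-T/\tau}\le2\tau\lambda_j$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:random}}
\label{app:random}

Notation in this appendix is independent of the preceding ones. Fix $q\in(1/2,\rho)$ and define $b,C,C_1>0$ by
\[
1+2b=\frac q{1-q},\qquad C=\frac3{b(1-q)},\qquad C_1=(1+b)C .
\]
Choose further constants in this order: small $\eta,\beta,\gamma$; large integers $k,\nu$; small $a$; and a large integer $B$. Each is sufficiently small or large in terms of $\rho$, $q$, and its predecessors. Only $B$ depends on $\delta$. Put $n=\nu B$ and $\theta=C_1k/\nu$.

\subsection{The Market}

Each side $i\in\{1,2\}$ has an abundant skill $s_i$ with supply $B$, and a set $V_i$ of $n$ scarce skills with supply one. It has two kinds of jobs.
\begin{itemize}
\item A \emph{large} job needs one unit of $s_i$, $a$ units of $s_{3-i}$, and $k$ skills of $V_{3-i}$. There is one type for each $k$-subset. These types have equal rates, with total $qB$.
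\item A \emph{small} job needs $a$ units of $s_i$ and one skill of $V_i$. Each of these $n$ types has rate $\beta$.
\end{itemize}
The load of $s_i$ is $(q+aq+a\beta\nu)B\le\rho B$. The load of a scarce skill is $\beta+qk/\nu\le\rho$. Two scarce skills are requested together at rate at most $k^2/(\nu^2B)$. So the market is $(k+2,1,\delta)$-diverse when $B$ is large.

We observe the backlog just before each epoch's allocation; this is a Markov chain. Let $Bx_i$ be the number of large jobs of side $i$, and $G_v$ the number of small jobs that need skill $v$. Let $g$ be the average of $G_v$ over $V_1$. A state is \emph{$z$-loaded on side $i$} if $x_i=z$, $x_{3-i}\le\eta z$, and each type $j$ has at most $Cz\lambda_j$ jobs.

\emph{Claim.} From a state that is $z$-loaded on side $1$, with probability $1-O(z^{-1/3})$, the first state with $x_1<\eta z$ is reached and is $z'$-loaded on side $2$ for some $z'\ge(1+b)z$.

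Here and below, asymptotic notation refers to $z\to\infty$ with the market fixed. By symmetry, the claim also holds with the sides exchanged. For arbitrarily large $z$, the first period's arrivals form a $z$-loaded state with positive probability. For such $z$, the failure probabilities of all subsequent cycles sum to less than one. So the backlog tends to infinity with positive probability, and Fatou's lemma gives the theorem.

\subsection{Proof of the Claim}

Restart time at $0$ and consider the horizon $\lfloor 2z/(1-q)\rfloor$. We say that $s_i$ \emph{closes} during an epoch when its residual falls below one. After that, at most $1/a$ further jobs needing $s_i$ are allocated in the epoch.

\emph{Step 1: a typical path.} Consider the following per-epoch quantities: the arrivals of each type, the indicator that $s_2$ closes, and the numbers of large and small jobs allocated on each side. By Doob's $L^2$ inequality, with probability $1-O(z^{-1/3})$, the sum of each over every interval in the horizon is within $z^{2/3}$ of the sum of its conditional expectations. We argue on this event.

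By the choice of $C$, at most $C_1z\lambda_j$ jobs of type $j$ are ever present within the horizon. In particular, at most $\theta z$ large jobs ever need a given scarce skill.

\emph{Step 2: the small jobs of side $2$ clear.} Let $\Phi(t)$ be $\beta t$ minus the number of epochs before $t$ at which $s_2$ does not close. At such an epoch, each $v\in V_2$ with $G_v>0$ is used. Large jobs account for at most $\theta z$ of these uses. Looking back to the last time at which $G_v$ was zero, if any, gives
\begin{equation}
\label{eq:reflect}
G_v(t)\le\max\Big\{G_v(0)+\Phi(t),\ \max_{t'\le t}\big(\Phi(t)-\Phi(t')\big)\Big\}+\theta z+o(z),\qquad v\in V_2 .
\end{equation}
Since $a$ is small, the total demand for $s_2$ up to time $t$ is at most $B(2\eta z+qt)$. Each closing uses more than $B-1$ units. Hence $\Phi(t)\le3\eta z-(1-q)t/2$.

Let $t_0$ minimize $\Phi$ over $0\le t\le\lceil8\eta z/(1-q)\rceil$. Then $\Phi(t_0)\le-\eta z$, while $G_v(0)\le C\beta z\le\eta z$. So the maximum in \eqref{eq:reflect} is zero at $t=t_0$.

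\emph{Step 3: one epoch.} Call a state \emph{regular} if it obeys the type bounds of Step 1 and
\[
x_1\ge\eta z,\qquad \max_{v\in V_2}G_v\le2\theta z,\qquad\text{and either } x_2\le x_1/8\text{ or } g\ge\beta\eta z/10 .
\]
In a regular state, generate the random order by giving the jobs independent uniform clocks in $[0,1]$. Call a job \emph{early} if its clock is at most $h=2/x_1\le2/(\eta z)$.

The number of early large jobs of side $1$ is binomial with mean $2B$. Each of them shares a scarce skill with at most $3k\theta z$ other jobs. So the expected number that share one with another early job is at most $12k\theta B/\eta$. Since $\nu$ and $B$ are large, with probability at least $1-\gamma/2$ there are $B$ early large jobs of side $1$ with no such conflict.

Let $\Xi$ count the early large jobs of side $2$ that precede all small jobs on their scarce skills. We show that $\Pr(\Xi>B/2)\le\gamma/2$. If $x_2\le x_1/8$, then $\Xi$ is at most a binomial variable of mean at most $B/4$, and Chebyshev's inequality suffices.

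Suppose instead that $g\ge\beta\eta z/10$. The sum of $G_v$ over a uniformly random $k$-subset of $V_1$ has mean $kg$ and variance at most $kgC_1\beta z$. It is therefore below $kg/2$ for at most a fraction $40C_1/(k\eta)$ of subsets. A job with such a subset is counted in $\Xi$ with probability at most $h$. Any other job is counted with probability at most $2/(kg)$. The type bounds give
\begin{equation}
\label{eq:xi}
\EX\,\Xi\le C_1zB\Big(\frac{40C_1}{k\eta}\cdot\frac2{\eta z}+\frac{20}{k\beta\eta z}\Big)\le\frac{\gamma B}4
\end{equation}
by the choice of $k$, and Markov's inequality applies.

With probability at least $1-\gamma$, then, there are $B$ conflict-free early large jobs of side $1$ and $\Xi\le B/2$. Assume both. Before $s_1$ closes, a large job of side $2$ can be allocated only if it precedes all small jobs on its scarce skills. Requests of size $a$ use at most $a(n+B)\le\gamma B/2$ units of either abundant skill. So $s_2$ stays open at least until clock $h$ or the closing of $s_1$, whichever is first.

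It follows that the conflict-free jobs are allocated until $s_1$ closes, and that this happens by clock $h$. At most $\Xi+1/a$ large jobs of side $2$ are allocated in the whole epoch, so $s_2$ does not close at all. Adding the contribution of the exceptional event, we obtain the following in any regular state.
\begin{enumerate}
\item[(a)] Skill $s_2$ closes with probability at most $\gamma$.
\item[(b)] The expected number of large jobs of side $1$ allocated is at least $(1-2\gamma)B$.
\item[(c)] The expected number of small jobs of side $1$ allocated is at most $ngh+1/a+\gamma n\le n\big(2g/(\eta z)+2\gamma\big)$.
\item[(d)] If $g\ge\beta\eta z/10$, then by \eqref{eq:xi} the expected number of large jobs of side $2$ allocated is at most $2\gamma B$.
\end{enumerate}

\emph{Step 4: completing the cycle.} Put $t_1=t_0+\lceil\eta z\rceil$. Let $t_2$ be the first time with $x_1<\eta z$, or the horizon if that comes first. We show by induction that the state at each $t\in[t_0,t_2)$ is regular. Suppose this holds at the earlier times in that interval.

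By (a), $\Phi$ has negative drift after $t_0$. Together with Step 2 and \eqref{eq:reflect}, this gives $G_v(t)\le\theta z+o(z)$ on $V_2$. If $t\le t_1$, then $x_1\ge z/2$ and $x_2\le z/16$, because $\eta$ is small. By (c), $g$ has drift at least $\beta/2$ whenever $g\le\beta\eta z/8$, and it falls by at most one per epoch. Hence
\[
g(t)\ge\min\{\beta(t-t_0)/2,\ \beta\eta z/8\}-o(z),
\]
which exceeds $\beta\eta z/10$ if $t\ge t_1$. This completes the induction.

By (b), $x_1$ has drift at most $-(1-q-2\gamma)$ on $[t_0,t_2)$. Since $\eta$ and $\gamma$ are small, $x_1$ falls below $\eta z$ before the horizon. At most $B$ large jobs of side $1$ are allocated per epoch, so $t_2\ge(1-\eta)z/(1-q)-o(z)$. By (d) and the definition of $b$,
\[
z':=x_2(t_2)\ge(q-2\gamma)(t_2-t_1)-o(z)\ge(1+b)z .
\]
At time $t_2$ we have $x_1<\eta z'$, and each type has at most $C_1z\lambda_j\le Cz'\lambda_j$ jobs. The state is therefore $z'$-loaded on side $2$. \hfill$\blacksquare$

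\end{document}
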